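\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\cS}{{\cal S}} \newcommand{\cN}{{\cal N}} \newcommand{\cD}{{\cal D}}
\newcommand{\cF}{{\cal F}} \newcommand{\cA}{{\cal A}} \newcommand{\cC}{{\cal C}}
\newcommand{\cK}{{\cal K}}
\newcommand{\hA}{\widehat A} \newcommand{\hE}{\widehat E} \newcommand{\hJ}{\widehat J}
\newcommand{\tS}{\widetilde S} \newcommand{\one}{{\bf 1}}
\newcommand{\inprod}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{\bf A Sharp Error Bound for the Doubly Nonnegative Cone and the
Exact Complexity of the ABCD Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
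We study the projection onto the cone of $n\times n$ doubly nonnegative matrices,
the basic least squares semidefinite program with a polyhedral constraint.
We prove that the distance to this cone is at most $(1+n^{1/4})^{1/2}$ times the
sum of the distances to the positive semidefinite and to the nonnegative
matrices, and that the order $n^{1/8}$ cannot be improved. We then determine, up
to absolute constants, the worst-case relative error after $k$ iterations of the
accelerated block coordinate descent (ABCD) method. It is $\min\{1,n^{1/8}/k\}$,
against $\min\{1,n^{1/8}/\sqrt k\}$ for the unaccelerated method. Every splitting
method with bounded coefficients, even an adaptive or randomized one, needs
$\Omega(n^{1/9})$ eigenvalue decompositions to reach a fixed relative accuracy.
Finally, the exponent $1/8$ is a computational threshold: one eigenvalue
decomposition gives the distance within a factor $O(n^{1/8})$, while
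approximating it within a factor $n^{1/8-\gamma}$ is P-hard for every
$\gamma\in(0,1/8)$.
\end{abstract}

\noindent\textbf{Keywords:} Least squares SDP, doubly nonnegative cone, error bound,
accelerated block coordinate descent, lower complexity bound.

\medskip
\noindent\textbf{AMS subject classifications.} 90C22, 90C25, 90C60, 15B48, 05E30.

\section{Introduction}

Write $\cS^n$ for the real symmetric matrices of order $n$, with the trace inner
product and the Frobenius norm $\norm{\cdot}$. Let $\cS^n_+$ and $\cN^n$ be the
cones of positive semidefinite and of entrywise nonnegative matrices. Their
intersection $\cD^n$ is the doubly nonnegative (DNN) cone, and its dual cone is
$\cS^n_++\cN^n$.

Many relaxations of combinatorial problems are semidefinite programs over
$\cD^n$. Proximal methods reduce them to least squares semidefinite programs
(LSSDP), the simplest of which is
\[
\mbox{({\bf P})}\qquad \min\Big\{\tfrac12\norm{X-G}^2 \;\Big|\; X\in\cS^n_+,\ X\in\cN^n\Big\}
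\]
for a given $G\in\cS^n$. Up to a constant, its dual is
\[
\mbox{({\bf D})}\qquad \min\Big\{\tfrac12\norm{G+S+Z}^2\;\Big|\; S\in\cS^n_+,\ Z\in\cN^n\Big\}.
\]
Let $X^*$ solve ({\bf P}), and put
\[
d(G)=\norm{G-X^*},\qquad r(G)=\dist(G,\cS^n_+)+\dist(G,\cN^n),\qquad
h_n=\sup_{G\notin\cD^n}\frac{d(G)}{r(G)} .
\]
The residual $r$ costs one eigenvalue decomposition, and it is the kind of
quantity that solvers monitor. The number $h_n$ is the best constant in the error
bound $d\le h_n r$.

Block coordinate descent (BCD) on ({\bf D}) is Dykstra's algorithm \cite{Dykstra};
see \cite{NP} for a recent survey of its use in matrix nearness problems.
Chambolle and Pock \cite{CP} accelerated it. Sun, Toh and Yang \cite{STY} designed
the accelerated block coordinate descent (ABCD) method, which also handles linear
constraints, and observed a large speedup over BCD on DNN problems. Related
methods appear in \cite{KKT,CST}, and a second-order method for degenerate
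instances of ({\bf P}) appears in \cite{CLST}. The $O(1/k^2)$ estimate in
\cite{STY} contains the norm of an unknown dual solution. It therefore does not
say how many eigenvalue decompositions a problem of order $n$ can require, or
whether the gain over BCD is real for this particular pair of cones. Lower bounds
for general convex problems do not settle these questions, because they let an
adversary design the sets.

The link between error bounds and bounded dual decompositions is classical
\cite{BBL}. Complexity estimates in terms of an assumed error bound constant are
given in \cite{KBB}, instance-dependent rates for Dykstra-type methods in
\cite{WP}, and error bounds for semidefinite systems without strict feasibility in
\cite{NLL}. For the DNN cone, adding a multiple of the identity gives
$h_n=O(\sqrt n)$. To our knowledge, the growth of $h_n$ has not been determined.
The closest work is that of Goldberg and Shaked-Monderer \cite{GS}, who used
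strongly regular graphs to show that the largest angle between $\cS^n_+$ and $\cN^n$
tends to $\pi$. For graphs, the ratio between the sums of squares of the negative
and of the positive eigenvalues was studied by Elphick and Linz \cite{EL} and by
Zhang \cite{Zhang}, and its largest order is $n^{1/4}$. The first step in the proof
of our Theorem~\ref{thm-upper} is the weighted form of that estimate, and we do not
regard it as new. A large angle, however, does not by itself give a poor error
bound or a hard instance, since a matrix in the dual cone has many decompositions.

In this paper we answer the above questions. We prove that $h_n=\Theta(n^{1/8})$.
For small $\varepsilon$, we show that reducing the initial error $\norm{G-X^*}$ by
the factor $\varepsilon$ takes, in the worst case,
\[
\Theta(n^{1/8}/\varepsilon)\ \mbox{ iterations of ABCD}\qquad\mbox{and}\qquad
\Theta(n^{1/4}/\varepsilon^2)\ \mbox{ iterations of BCD}.
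\]
We also show that every splitting method with bounded coefficients needs
$\Omega(n^{1/9})$ eigenvalue decompositions, and that estimating $d(G)$
polynomially better than $r(G)$ does is P-hard. These lower bounds have two
ingredients. First, after doubling the order, an essentially arbitrary face of the
semidefinite cone and face of the nonnegative cone can be made active together in
the limit. Second, a tensor product with a graph over a finite field makes the two
faces nearly opposite.

Section~\ref{sec-pre} recalls the ABCD method and constructs the graph.
Section~\ref{sec-eb} proves the error bound and its sharpness.
Section~\ref{sec-abcd} determines the worst-case behavior of ABCD and BCD, and
Section~\ref{sec-other} treats other methods. The final section lists what remains
open.

\bigskip
\noindent{\bf Notation.} $\Pi_\cC$ is the projection onto a closed convex set $\cC$,
$\one$ is the vector of ones, and $J=\one\one^T$. For $M\ne0$ we write
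$\widehat M=M/\norm M$. By Moreau's decomposition, $M^*:=X^*-G$ is the projection
of $-G$ onto $\cS^n_++\cN^n$, $\inprod{X^*}{M^*}=0$, and
\begin{equation}\label{eq-dist}
d(G)=\norm{M^*}=\max\{-\inprod GM\mid M\in\cS^n_++\cN^n,\ \norm M\le1\}.
\end{equation}
Appending zero rows and columns to $G$ changes none of the distances or errors
below, so an example of one order serves for all larger orders.

\section{Preliminaries}\label{sec-pre}

\subsection{The ABCD method for (D)}

For ({\bf D}), the method of \cite{STY} and its unaccelerated version read as follows.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{{\bf Algorithm 1.} Start from $\tS^1=S^0=0$ and
$t_1=1$. For $k=1,2,\dots$ do:
\begin{description}
\item[Step 1.] $Z^k=\Pi_{\cN^n}(-G-\tS^k)$, \ $S^k=\Pi_{\cS^n_+}(-G-Z^k)$, \
$Y^k=\Pi_{\cN^n}(G+S^k)$.
\item[Step 2.] $\tS^{k+1}=S^k+\beta_k(S^k-S^{k-1})$. For ABCD,
$t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\,\big)$ and $\beta_k=(t_k-1)/t_{k+1}$.
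For BCD, $\beta_k=0$.
\end{description}}}
\bigskip

Here $Y^k$ is the approximation to $X^*$. Step 1 is a projected gradient step over
$\cS^n_+$ for
\[
f(S)=\min_{Z\in\cN^n}\tfrac12\norm{G+S+Z}^2=\tfrac12\norm{\Pi_{\cN^n}(G+S)}^2 ,
\]
a convex function with a $1$-Lipschitz gradient. We put $\tau_0=0$ and
\[
\tau_k=t_k^2\ \mbox{ for ABCD},\qquad \tau_k=k\ \mbox{ for BCD}.
\]
For ABCD we have $\tau_k-\tau_{k-1}=t_k$ and $(k+1)/2\le t_k\le k$. The next
estimates are standard.

\begin{prop}\label{prop-apg}
Let $\phi$ be convex with a $1$-Lipschitz gradient and let $\cC$ be closed and convex.
Let $\tilde x^1=x^0\in\cC$, $x^k=\Pi_\cC(\tilde x^k-\nabla\phi(\tilde x^k))$ and
$\tilde x^{k+1}=x^k+\beta_k(x^k-x^{k-1})$. For every $x\in\cC$ and every choice of the $\beta_k$,
\begin{equation}\label{eq-step}
2\phi(x^k)+\norm{x^k-x}^2\le2\phi(x)+\norm{\tilde x^k-x}^2 .
\end{equation}
With $z^k=x^{k-1}+t_k(x^k-x^{k-1})$ for the ABCD rule and $z^k=x^k$ for the BCD rule,
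\begin{equation}\label{eq-lyap}
2\tau_k\big(\phi(x^k)-\phi(x)\big)+\norm{z^k-x}^2\le\norm{x^0-x}^2 .
\end{equation}
\end{prop}
\begin{proof}
Inequality \eqref{eq-step} is \cite[Lemma 2.3]{BT}. For ABCD, set $z^0=x^0$, so that
$\tilde x^k=(1-1/t_k)x^{k-1}+z^{k-1}/t_k$. Apply \eqref{eq-step} at
$(1-1/t_k)x^{k-1}+x/t_k$, use convexity and multiply by $t_k^2$. This shows that
the left side of \eqref{eq-lyap} is nonincreasing in $k$. For BCD, sum
\eqref{eq-step} and use that $\phi(x^k)$ is nonincreasing.
\end{proof}

\begin{prop}\label{prop-scalar}
For $\theta\in(0,1)$, let $\pi_j(\theta)$ and $\tilde\pi_j(\theta)$ be the iterates
$x^j$ and $\tilde x^j$ for $\phi(x)=\theta x^2/2$, $\cC=\mathbb R$ and $x^0=1$.
For both rules and all $j\ge1$, these numbers lie in $[-1,1]$ and
\[
\tfrac15\min\{\theta\tau_j,\tfrac12\}\le1-\pi_j(\theta)\le\theta\tau_j .
\]
\end{prop}
\begin{proof}
Put $\xi=\theta\tau_j$. We show that $\pi_j\ge1-\xi$ and $\pi_j^2\le2/(2+\xi)$.
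The lower bound then follows from $1-\pi_j\ge(1-\pi_j^2)/2\ge\xi/(4+2\xi)$.
For BCD, all claims are clear from $\pi_j=(1-\theta)^j$.

For ABCD, \eqref{eq-lyap} gives $(z^j)^2\le\eta_j:=1-\theta\tau_j\pi_j^2\le1$.
Both $\pi_j$ and $\tilde\pi_j$ are convex combinations of $z^0,\dots,z^j$, so they
lie in $[-1,1]$. Since $z^j=z^{j-1}-\theta t_j\tilde\pi_j$, we get
$z^j\ge1-\theta\tau_j$, and hence $\pi_j\ge1-\xi$. Next,
$\tau_j\pi_j=\tau_{j-1}\pi_{j-1}+t_jz^j$ and convexity give
$\tau_j\pi_j^2\le\tau_{j-1}\pi_{j-1}^2+t_j\eta_j$, that is,
$\eta_j\ge\eta_{j-1}/(1+\theta t_j)$. Thus $\eta_j\ge e^{-\xi}$, and
$\pi_j^2\le(1-e^{-\xi})/\xi\le2/(2+\xi)$.
\end{proof}

\subsection{A strongly regular graph}

We use the affine polar graph of an elliptic quadric \cite{BV}. For an odd prime $q$, put
\[
m=q^4,\qquad c=1-\frac1q+\frac1{q^2},\qquad \lambda=1-c^2,\qquad
\delta=\frac{\sqrt{(q-1)(q^2+1)}}{q^2}.
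\]

\begin{prop}\label{prop-graph}
There are a graph on $m$ vertices with adjacency matrix $A$, and a rational
orthogonal projector $E$ with $E\one=0$, such that:
\begin{description}
\item[(i)] $E\hA E=-c\hE$;
\item[(ii)] at the positions of the edges, $\hE=-c\hA$ and $\hJ=\delta\hA$;
\item[(iii)] $\delta^2\le\lambda\le\norm{\hA+\hE}^2\le2\delta^2\le2/q$.
\end{description}
Consequently, $E_0:=\hE+c\hA$ vanishes on the edges, $\norm{E_0}^2=\lambda$ and
$EE_0E=\lambda\hE$.
\end{prop}
\begin{proof}
Let $a\in\mathbb F_q$ be a nonsquare and $Q_a(x)=x_1^2+x_2^2+x_3^2+ax_4^2$. Join
distinct $x,y\in\mathbb F_q^4$ if $Q_a(x-y)=0$. Let $\chi$ be a nontrivial additive
character of $\mathbb F_q$. For $t\ne0$, the quadratic Gauss sum gives
$\sum_x\chi(tQ_a(x)+\xi^Tx)=-q^2\chi(-Q_{1/a}(\xi)/(4t))$. Averaging over
$t\in\mathbb F_q$, we find that $A$ has the following eigenvalue on the vector
$x\mapsto\chi(\xi^Tx)$:
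\[
v:=(q-1)(q^2+1)\ \mbox{ if }\xi=0,\qquad -cq^2\ \mbox{ if }\xi\ne0=Q_{1/a}(\xi),
\qquad q-1\ \mbox{ otherwise}.
\]
So $Q_a$ has $v$ nonzero zeros. The same holds for $Q_{1/a}$, and the negative
eigenvalue has multiplicity $v$. The projector onto its eigenspace is
\[
E=q^{-2}\big((q-1)I-A+(q-1)q^{-2}J\big).
\]
As $\norm A^2=mv$, $\norm E^2=v$ and $\norm J=m$, parts (i) and (ii) follow.
Part (iii) follows from $\delta^2=(1-c)(1+q^{-2})$, $\lambda=(1-c)(1+c)$,
$\norm{\hA+\hE}^2=2(1-c)$ and $v\le q^3$.
\end{proof}

By Bertrand's postulate, $[x/2,x]$ contains an odd prime for every $x\ge3$.

\section{A sharp error bound for the DNN cone}\label{sec-eb}

Throughout, $\kappa_n=(1+n^{1/4})^{1/2}$.

\begin{thm}\label{thm-upper}
For all $S\in\cS^n_+$ and $Z\in\cN^n$,
\begin{equation}\label{eq-normal}
\max\{\norm S,\norm Z\}\le\kappa_n\norm{S+Z}.
\end{equation}
Consequently, $\frac12r(G)\le d(G)\le\kappa_nr(G)$ for all $G\in\cS^n$.
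\end{thm}
\begin{proof}
Let $a_i$ be the positive and $-b_j$ the negative eigenvalues of $Z$. Since $Z$ is
nonnegative, $\tr Z\ge0$ and $\tr Z^3\ge0$. Therefore
\[
\Big(\sum b_j^2\Big)^2\le\sum b_j\sum b_j^3\le\sum a_i\sum a_i^3
\le\sqrt n\,\Big(\sum a_i^2\Big)^2 .
\]
Thus $\sum b_j^2\le\theta^2\norm Z^2$ with $\theta=(1-\kappa_n^{-2})^{1/2}$, and so
$\inprod SZ\ge-\theta\norm S\norm Z$. This gives
$\norm{S+Z}^2\ge(1-\theta^2)\max\{\norm S,\norm Z\}^2$, which is \eqref{eq-normal}.
The upper bound on $d(G)$ follows from \eqref{eq-dist} and
$-\inprod G{S+Z}\le\norm S\dist(G,\cS^n_+)+\norm Z\dist(G,\cN^n)$.
The lower bound is trivial.
\end{proof}

The pair $(\hE,\hA)$ shows that \eqref{eq-normal} has the right order. This does not
bound $h_n$ from below, since $\hA+\hE$ is positive semidefinite and so also has a
decomposition with $Z=0$. We need instances that force the large decomposition.

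\subsection{Prescribing the active faces}

Let $P\in\cS^p$ be an orthogonal projector with $P\one=0$, let $\Omega$ be a symmetric
set of off-diagonal positions, and let $H\in\cS^p$. Define
\[
\cF_1=\{S\in\cS^p_+\mid S=PSP\},\qquad
\cF_2=\{Z\in\cN^p\mid Z=0\mbox{ outside }\Omega\},\qquad \cF=\cF_1+\cF_2 .
\]
The cone $\cF$ is closed by \eqref{eq-normal}. We have
$\Pi_{\cF_1}(T)=\Pi_{\cS^p_+}(PTP)$, and $\Pi_{\cF_2}$ keeps the positive entries in
$\Omega$. The \emph{face problem} $(P,\Omega,H)$ is to find $M_\cF=\Pi_\cF(-H)$. Its value is
\[
\nu=\norm{M_\cF}=\max\{-\inprod HM\mid M\in\cF,\ \norm M\le1\},
\]
and $-\inprod H{M_\cF}=\nu^2$. The problem is positively homogeneous in $H$, so we may
always rescale to $\norm H\le1$.

Every face problem is a limit of instances of ({\bf P}) of order $2p$. Let $1_\Omega$ be
the indicator matrix of $\Omega$ and $\Gamma=pI+J-1_\Omega$. For $L\ge2$, put
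\begin{equation}\label{eq-GL}
X_L=\begin{pmatrix}\Gamma&L\Gamma+J\\ L\Gamma+J&L^2\Gamma+(2L+2)J+I-P\end{pmatrix},
\qquad G_L=L^4X_L+(H\oplus0).
\end{equation}

\begin{prop}\label{prop-face}
Let $\norm H\le1$ and $M_L^*=\Pi_{\cD^{2p}}(G_L)-G_L$.
\begin{description}
\item[(i)] $|d(G_L)-\nu|\le10\kappa_{2p}/L$, and $M_L^*\to M_\cF\oplus0$ as $L\to\infty$.
\item[(ii)] If $T_L\to T\oplus0$ along a sequence $L\to\infty$, then
\[
\Pi_{\cS^{2p}_+}(T_L-G_L)\to\Pi_{\cF_1}(T-H)\oplus0,\qquad
\Pi_{\cN^{2p}}(T_L-G_L)\to\Pi_{\cF_2}(T-H)\oplus0 .
\]
\end{description}
\end{prop}
\begin{proof}
The matrix $X_L$ vanishes at the positions $\Omega$ of its first diagonal block, and all
its other entries are at least $1$. With $u=x+Ly$, its quadratic form at $(x,y)$ is
\[
u^T(pI-1_\Omega)u+\big(\one^T(u+y)\big)^2+(\one^Ty)^2+\norm{y-Py}^2
\ \ge\ \norm u^2+\norm{y-Py}^2 .
\]
Hence $X_L\in\cD^{2p}$. Since $P\one=0$, its kernel is $\{(-Ly,y)\mid y=Py\}$. The projector
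onto the kernel is $P_L=ww^T\otimes P$, where $w=(L,-1)/\sqrt{L^2+1}$. It is within $1/L$
of $P_\infty=P\oplus0$ in the spectral norm. Comparing $(x,y)$ with $(-LPy,Py)$ gives
\begin{equation}\label{eq-gap}
I-P_L\preceq(L^2+2)X_L\preceq2L^2X_L .
\end{equation}

{\bf Part (i).} Write $\kappa=\kappa_{2p}$ and $d=d(G_L)$. Both $d$ and $\nu$ are at most $1$.
Let $M=S+Z\in\cF$ attain $\nu$. The matrix $M'=ww^T\otimes S+(Z\oplus0)$ lies in the dual
cone and is orthogonal to $X_L$. By \eqref{eq-normal}, it is within $2\kappa/L$ of $M\oplus0$. Thus
\[
\nu-2\kappa/L\le-\inprod{G_L}{M'}\le d+2\kappa/L .
\]

Conversely, let $S\in\cS^{2p}_+$ and $Z\in\cN^{2p}$ be such that $M=S+Z$ satisfies $\norm M\le1$ and
$\inprod{G_L}M\le0$. Then $\inprod{X_L}S+\inprod{X_L}Z\le L^{-4}$. So the part of $Z$ outside
$\Omega$ has norm at most $L^{-4}$, and \eqref{eq-gap} gives
\[
\norm{S-P_LSP_L}^2\le2\norm S\tr\big((I-P_L)S\big)\le4\kappa/L^2 .
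\]
Also $\norm{P_LSP_L-P_\infty SP_\infty}\le2\kappa/L$. Hence $M$ is within $5\kappa/L$ of
$\cF\oplus0$. For a maximizer $M$ in \eqref{eq-dist}, this yields
$d\le-\inprod{H\oplus0}M\le\nu+10\kappa/L$.

The same estimate applies to $M_L^*$, which satisfies $-\inprod{H\oplus0}{M_L^*}\ge d^2$.
Every cluster point of $M_L^*$ therefore has the form $M\oplus0$ with $M\in\cF$,
$\norm M=\nu$ and $-\inprod HM\ge\nu^2$. Then
$\norm{H+M}^2\le\norm H^2-\nu^2=\norm{H+M_\cF}^2$, so $M=M_\cF$.

{\bf Part (ii).} The second limit is clear from the entries of $X_L$. For the first, put
$R_L=T_L-(H\oplus0)$ and $R=(T-H)\oplus0$. The matrix $S_L=\Pi_{\cS^{2p}_+}(T_L-G_L)$ minimizes
$\frac12\norm{S-R_L}^2+L^4\inprod{X_L}S$ over $\cS^{2p}_+$. Compare it with
$\Pi_{\cS^{2p}_+}(P_LR_LP_L)$, which is orthogonal to $X_L$ and converges to the projection
of $R$ onto $\cF_1\oplus0$. It follows that $S_L$ and $L^4\inprod{X_L}{S_L}$ are bounded. By
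\eqref{eq-gap}, each cluster point of $S_L$ lies in $\cF_1\oplus0$. It is no farther from $R$
than the projection is, so it equals the projection.
\end{proof}

\subsection{Sharpness of the error bound}

Let $P_0\in\cS^s$ be any orthogonal projector, let $\Omega_0$ be any symmetric set of
positions (diagonal ones are allowed), and let $C\in\cS^s$. The \emph{lift} of
$(P_0,\Omega_0,C)$ is the face problem of order $ms$ with
\[
P=E\otimes P_0,\qquad 1_\Omega=A\otimes1_{\Omega_0},\qquad H=-\hJ\otimes C .
\]
It is well defined because $E\one=0$ and $A$ has a zero diagonal.

\begin{prop}\label{prop-lift}
The lift has the following properties.
\begin{description}
\item[(i)] If $0\ne W\in\cD^s$, $W=P_0WP_0$ and $W=0$ outside $\Omega_0$, then
$\nu\ge\inprod CW/(\sqrt2\norm W)$.
\item[(ii)] If $V\in\cS^s$ and $V\ge C$ entrywise on $\Omega_0$, then for all $S\in\cF_1$ and $Z\in\cF_2$,
\[
-\inprod H{S+Z}\le\delta\norm V\norm{S+Z}+\delta c\,\inprod{\hE\otimes P_0VP_0}S .
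\]
\end{description}
\end{prop}
\begin{proof}
For (i), the matrix $M=(\hE+\hA)\otimes W$ lies in $\cF$, with $-\inprod HM=\delta\inprod CW$ and
$\norm M\le\sqrt2\,\delta\norm W$. For (ii), $\inprod HS=0$ since $EJ=0$, and
\[
-\inprod HZ=\delta\inprod{\hA\otimes C}Z\le\delta\inprod{\hA\otimes V}Z
=\delta\inprod{\hA\otimes V}{S+Z}-\delta\inprod{\hA\otimes V}S .
\]
Now use $S=PSP$ and $E\hA E=-c\hE$.
\end{proof}

\begin{thm}\label{thm-sharp}
For every $n\ge1$, $\ \frac14n^{1/8}\le h_n\le(1+n^{1/4})^{1/2}$.
\end{thm}
\begin{proof}
Theorem~\ref{thm-upper} gives the upper bound, and also the lower bound for $n<162$.
For $n\ge162$, take an odd prime $q\in[x/2,x]$ with $x=(n/2)^{1/4}$. Lift the problem with
$s=1$, $P_0=C=1$ and $\Omega_0=\{(1,1)\}$. By Propositions~\ref{prop-face} and \ref{prop-lift},
$d(G_L)\to\nu\ge1/\sqrt2$, whereas
\[
r(G_L)=\norm{\Pi_{\cS^{2m}_+}(-G_L)}+\norm{\Pi_{\cN^{2m}}(-G_L)}
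\to\norm{\Pi_{\cF_1}(\hJ)}+\norm{\Pi_{\cF_2}(\hJ)}=\delta .
\]
Since $2m\le n$, we get $h_n\ge\sqrt{q/2}\ge\frac12(n/2)^{1/8}$.
\end{proof}

In this example $\norm G$ is much larger than $d(G)$. One might therefore hope for a
H\"older error bound on the unit ball with constants independent of $n$. The next
proposition rules out every such modulus.

\begin{prop}\label{prop-modulus}
For $n=q^8$, the nonnegative matrix $G=\hA\otimes\hA$ satisfies
$\norm G=1$, $r(G)\le2n^{-1/16}$ and $d(G)\ge0.3$.
\end{prop}
\begin{proof}
We have $r(G)^2\le\norm{G-c^2\hE\otimes\hE}^2=1-c^4\le4/q$. The matrix
\[
M=\hE\otimes\hJ+\hA\otimes(\hJ-\delta\hA)=(\hE+\hA)\otimes\hJ-\delta G
\]
lies in the dual cone, with $\inprod GM=-c\delta$ and $\norm M\le(\sqrt2+1)\delta$.
Now use \eqref{eq-dist} and $c\ge7/9$.
\end{proof}

\section{The exact complexity of the ABCD and BCD methods}\label{sec-abcd}

Define the worst-case relative error of Algorithm 1 by
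\[
{\rm err}(n,k)=\sup_{G\in\cS^n\setminus\cD^n}\frac{\norm{Y^k-X^*}}{\norm{G-X^*}} .
\]
Recall that $\sqrt{\tau_k}$ lies between $k/2$ and $k$ for ABCD, and equals $\sqrt k$ for BCD.

\begin{thm}\label{thm-abcd}
For both methods, every $G\in\cS^n$ and every $k\ge1$,
\begin{equation}\label{eq-rate}
\norm{Y^k-X^*}^2\le d(G)^2-\big(\norm G^2-\norm{Y^k}^2\big)
\le\frac{\kappa_n^2}{\kappa_n^2+\tau_k}\,d(G)^2 .
\end{equation}
Moreover, for all $n\ge648$ and $k\ge1$,
\[
\frac1{50}\min\Big\{1,\frac{n^{1/8}}{\sqrt{\tau_k}}\Big\}\le{\rm err}(n,k)
\le\sqrt2\,\min\Big\{1,\frac{n^{1/8}}{\sqrt{\tau_k}}\Big\}.
\]
\end{thm}
\begin{proof}
{\bf Upper bound.} Write $d=d(G)$. Since $Y^k-G$ lies in the dual cone,
$\inprod{Y^k-X^*}{X^*}\ge0$. Together with $\norm{X^*}^2=\norm G^2-d^2$, this gives the first
inequality in \eqref{eq-rate}. Decompose $M^*=S^*+Z^*$, so that $\norm{S^*}\le\kappa_nd$ by
\eqref{eq-normal}. For $\theta\ge0$, inequality \eqref{eq-lyap} at $\theta S^*$ gives
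\[
\norm{Y^k}^2=2f(S^k)\le\norm{G+\theta M^*}^2+\frac{\theta^2\kappa_n^2d^2}{\tau_k}
=\norm G^2-\Big(2\theta-\theta^2\big(1+\kappa_n^2/\tau_k\big)\Big)d^2 .
\]
The choice $\theta=\tau_k/(\tau_k+\kappa_n^2)$ proves \eqref{eq-rate}. The upper bound on
${\rm err}(n,k)$ follows from $\kappa_n^2\le2n^{1/4}$.

{\bf The hard instance.} Take an odd prime $q\in[x/2,x]$ with $x=(n/8)^{1/4}$. Then $8m\le n$
and $q\ge n^{1/4}/4$. We build a face problem of order $4m$ with two modes. The first has
curvature $\lambda$ and makes the multiplier $S$ large. This leaves room inside the cone for
the second, whose curvature is
\[
\mu=\min\{\lambda,\,1/(2\tau_k)\}.
\]
Choose a positive unit vector $u\in\mathbb R^2$ with $u_2^4=\mu$. Put $P'=uu^T\otimes E$ and
$F=uu^T\otimes\hE$, and split $F=F_1+F_2=F_3+F_4$, where
\[
F_1=-c\,uu^T\otimes\hA,\qquad F_2=uu^T\otimes E_0,\qquad F_4=0\oplus u_2^2\hE .
\]
By Proposition~\ref{prop-graph},
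\begin{equation}\label{eq-compress}
P'F_2P'=\lambda F,\qquad\norm{F_2}^2=\lambda,\qquad P'F_4P'=\mu F,\qquad\norm{F_4}^2=\mu .
\end{equation}
Let $K=2\Pi_{\cN^{2m}}(F_3)$. Then $K-sF_3\ge0$ for $s\in[0,2]$. Also $\norm K^2\le4\lambda$,
because every positive entry of $F$ is an entry of $F_2$. Set
\[
P=P'\oplus P',\qquad H=-\begin{pmatrix}5F_2&F_4+K\\F_4+K&5F_2\end{pmatrix}.
\]
In the two diagonal blocks, let $\Omega$ be the support of $F_1$. In the two off-diagonal blocks,
let $\Omega$ contain all positions except the lower right $m\times m$ corner, where $F_4$ lives.
For scalars $b,s$ define
\[
S(b,s)=\begin{pmatrix}bF&sF\\sF&bF\end{pmatrix},\qquad
Z(b,s)=\begin{pmatrix}-bF_1&K-sF_3\\K-sF_3&-bF_1\end{pmatrix}.
\]
For $b\ge0$ and $s\in[0,2]$, inspection of the entries and \eqref{eq-compress} give
\begin{align}
\Pi_{\cF_2}\big(-H-S(b,s)\big)&=Z(b,s),\label{eq-Zstep}\\
P\big(-H-Z(b,s)\big)P&=S\big(5\lambda+(1-\lambda)b,\ \mu+(1-\mu)s\big).\label{eq-Sstep}
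\end{align}
Since $-H=S(5,1)+Z(5,1)\in\cF$, we have $M_\cF=-H$ and
$0<\nu^2\le2(25\lambda+\mu+4\lambda)\le60\lambda$.

{\bf Lower bound.} Run Algorithm 1 with $(H,\cF_1,\cF_2)$ in place of $(G,\cS^n_+,\cN^n)$.
We claim that
\[
S^j=S(b_j,s_j),\qquad b_j=5\big(1-\pi_j(\lambda)\big),\quad s_j=1-\pi_j(\mu)\qquad(1\le j\le k).
\]
By Proposition~\ref{prop-scalar}, these scalars and their extrapolations lie in the range where
\eqref{eq-Zstep} holds, and
\[
0\le s_j\le\mu\tau_j\le\min\{\lambda\tau_j,\tfrac12\}\le b_j .
\]
Thus $S(b_j,s_j)$ is positive semidefinite, and the claim follows by induction from
\eqref{eq-Zstep} and \eqref{eq-Sstep}.

Now rescale $H$ and pass to $G_L$. By Proposition~\ref{prop-face}, the relative error of $Y^k$
converges to $\norm{H+S(b_k,s_k)+Z(b_k,s_k)}/\nu$. Two of the blocks of the matrix in the
numerator equal $(s_k-1)F_4$, and $s_k\le\frac12$. Using $\lambda\le2/q$, we obtain
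\[
{\rm err}(n,k)^2\ge\frac{\mu/2}{60\lambda}\ge\frac1{120}\min\Big\{1,\frac q{4\tau_k}\Big\}
\ge\frac1{1920}\min\Big\{1,\frac{n^{1/4}}{\tau_k}\Big\}.\qedhere
\]
\end{proof}

Restarting, or tuning the momentum, does not remove the dependence on $n$.

\begin{prop}\label{prop-speed}
Let $G\in\cN^n$, and run Algorithm 1 with arbitrary $\beta_k\in[-1,1]$, possibly chosen adaptively.
Then $\norm{Y^k-X^*}\ge d(G)-2k\,r(G)$.
\end{prop}
\begin{proof}
By \eqref{eq-step} at $S^{k-1}$, the quantity $2f(S^k)+\norm{S^k-S^{k-1}}^2$ is nonincreasing
and at most $2f(0)=\norm G^2$. Also $Y^k-G-S^k\ge0$, so $\inprod G{Y^k-G}\ge-r\norm{S^k}$ with
$r=r(G)$. Hence
\[
\norm{Y^k-G}^2+\norm{S^k-S^{k-1}}^2\le2r\norm{S^k}.
\]
It follows that $\norm{S^k}^{1/2}\le\norm{S^{k-1}}^{1/2}+\sqrt{2r}$. Thus $\norm{S^k}\le2rk^2$ and
$\norm{Y^k-G}\le2rk$.
\end{proof}

\begin{rem}
(a) Apply Proposition~\ref{prop-speed} to $\Pi_{\cN^n}(G)$, where $G$ is nearly extremal in
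Theorem~\ref{thm-sharp}. Every such momentum rule then needs $\Omega(n^{1/8})$ iterations to halve
the initial error. By Proposition~\ref{prop-modulus}, it needs $\Omega(n^{1/16})$ iterations even
to guarantee $\norm{Y^k-X^*}\le0.1\norm G$.

(b) The upper bound extends to the LSSDP obtained by adding constraints $\cA X=b$ to ({\bf P}),
with $\cA$ onto. Suppose that a dual solution $(Z^*,S^*,y^*)$ exists, and put
$R=\norm{X^*-G}+\norm{\cA^*y^*}$. By \cite[Theorem 3.1]{STY}, Algorithm ABCD-1 of that paper,
started from zero with exact solves, has a dual gap at $(S^k,y^k)$, after minimizing over $Z$, of at most
$2(\norm{S^*+\cA^*y^*}^2+\norm{S^*}^2)/(k+1)^2$. This gap is at least
$\frac12\norm{Y^k-X^*}^2$ for $Y^k=\Pi_{\cN^n}(G+\cA^*y^k+S^k)$. Since
$S^*+Z^*=X^*-G-\cA^*y^*$, inequality \eqref{eq-normal} gives
\[
\norm{Y^k-X^*}\le5\kappa_nR/(k+1).
\]
The two conic multipliers have disappeared from the estimate. Note that $\kappa_n\le3$ for
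$n\le4096$, so splitting the DNN cone costs little at practical sizes.
\end{rem}

\section{Lower bounds for other methods}\label{sec-other}

\subsection{General splitting methods}

A splitting method projects points of the form $G$ plus a combination of earlier corrections.
Accordingly, call $Y$ \emph{$(k,\Lambda)$-reachable from $G$} if
\[
Y=G+\sum_{i=1}^N\alpha_iU_i,\qquad
U_j=\Pi_{\cK_j}\Big(-G+\sum_{i<j}\alpha_{ji}U_i\Big),\qquad\cK_j\in\{\cS^n_+,\cN^n\},
\]
where at most $k$ of the $\cK_j$ equal $\cS^n_+$, and $N$, $|\alpha_i|$ and $|\alpha_{ji}|$ are at most
$\Lambda$. The bound $\Lambda$ may be any function of $n$ and $k$. Projections onto cones are positively
homogeneous. Hence the definition covers BCD, ABCD, and the accelerated proximal gradient and
randomized block methods for ({\bf D}) started from zero. It also covers ADMM for ({\bf P}) started
from $G$ with a zero multiplier.

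\begin{thm}\label{thm-span}
There is an absolute constant $C_0$ with the following property. For all $k\ge1$, $n\ge C_0k^9$ and
$\Lambda<\infty$, there is $G\in\cS^n\setminus\cD^n$ such that every $Y$ that is
$(k,\Lambda)$-reachable from $G$ satisfies $\norm{Y-X^*}\ge d(G)/20$.
\end{thm}

The matrix $G$ does not depend on the coefficients, so they may be chosen adaptively or at random.
The proof lifts a chain, in the spirit of Nesterov's worst-case function \cite{Nesterov}.

\begin{proof}
{\bf The chain.} Let $T=2k+2$ and let $q$ be a prime in $[1152\,T^2,2304\,T^2]$. Let $e_0,\dots,e_T$ be the
standard basis of $\mathbb R^{T+1}$. Put $u_\pm=(1,\pm1)/\sqrt2$, $Q_\pm=u_\pm u_\pm^T$ and
$\Sigma=Q_+-Q_-$, so that $\Sigma$ has a zero diagonal. The vectors
\[
\varphi_t=(e_{t-1}\otimes u_++e_t\otimes u_-)/\sqrt2,\qquad t=1,\dots,T,
\]
are orthonormal. Let $\Phi=\sum_t\varphi_t\varphi_t^T$. On $\mathbb R^{T+1}\otimes\mathbb R^2\otimes\mathbb R^2$, define
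\[
P_0=\Phi\otimes Q_-+I\otimes Q_+,\qquad C=e_0e_0^T\otimes\Sigma\otimes Q_- .
\]
Let $\Omega_0$ contain all positions except those joining an index $(t,1,\cdot)$ to an index
$(t,2,\cdot)$ with the same $t\in\{1,\dots,T-1\}$. We use the lift of $(P_0,\Omega_0,C)$. The
corresponding $G_L$ has order $8q^4(T+1)\le C_0k^9$. We call $t$ the \emph{layer} of an index.

{\bf The value.} Let $|\Phi|$ be the entrywise absolute value of $\Phi$, and put
\[
W=\Phi\otimes Q_-+(|\Phi|+2I)\otimes Q_+ .
\]
This matrix is nonnegative and satisfies $W=P_0WP_0$. It is positive semidefinite because
$|\Phi|+2I$ is diagonally dominant. It vanishes outside $\Omega_0$ because the diagonal blocks of
$\Phi$ in layers $1,\dots,T-1$ equal $I/2$. Finally, $\inprod CW=\frac12$ and $\norm W^2=14T+8\le18T$.
Proposition~\ref{prop-lift}(i) and the choice of $q$ give
\begin{equation}\label{eq-chain}
\nu\ge1/(12\sqrt T),\qquad\delta\sqrt{2T}\le\nu/2 .
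\end{equation}

{\bf The solution reaches the far layers.} Write $M_\cF=S^*+Z^*$ with $S^*\in\cF_1$ and $Z^*\in\cF_2$.
For $1\le j\le T$, put
\[
V_j=\sum_{t=0}^{j-1}e_te_t^T\otimes\Sigma\otimes Q_-,\qquad\Phi_j=\varphi_j\varphi_j^T\otimes Q_- .
\]
Then $V_j=C$ on $\Omega_0$ and $\norm{V_j}\le\sqrt{2T}$. From $\Sigma u_\pm=\pm u_\pm$ we get
$P_0V_jP_0=\Phi_j/2$. Proposition~\ref{prop-lift}(ii) and \eqref{eq-chain} yield
$\inprod{\hE\otimes\Phi_j}{S^*}\ge\nu^2/\delta$.

The matrix $R=E_0\otimes\sum_{j=k+2}^T\Phi_j$ is supported on the layers above $k$, and
$\norm R^2=\lambda T/2$. By Proposition~\ref{prop-graph}, $\inprod R{Z^*}=0$ and
$\inprod R{S^*}\ge\lambda T\nu^2/(2\delta)$. Hence every $M$ supported on layers $0,\dots,k$ satisfies
\begin{equation}\label{eq-far}
\norm{M-M_\cF}\ge\frac{\inprod R{M_\cF}}{\norm R}\ge\frac{\sqrt\lambda}{\delta}\sqrt{T/2}\;\nu^2\ge\frac{\nu}{17}.
\end{equation}

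{\bf The method does not reach them.} Rescale $H$, and suppose that the conclusion fails for $G_L$
along a sequence $L\to\infty$. Pass to a subsequence on which $N$ and the cones $\cK_j$ are fixed and
all coefficients converge. By Proposition~\ref{prop-face}(ii), $Y-G_L\to M\oplus0$, where $M$ is
generated by the same recursion from $(H,\cF_1,\cF_2)$. By part (i) of that proposition,
$\norm{M-M_\cF}\le\nu/20$. But $H$ is supported on layer $0$, the map $\Pi_{\cF_2}$ adds no layer, and
$\Pi_{\cF_1}$ adds at most one. So $M$ is supported on layers $0,\dots,k$, contradicting \eqref{eq-far}.
\end{proof}

\subsection{A threshold for parallel computation}

Theorem~\ref{thm-span} does not cover methods that solve Newton systems. For these we prove a
conditional result. Recall that NC consists of the problems solvable in polylogarithmic parallel time
with polynomially many processors. Matrix inverses and characteristic polynomials are computable in NC
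\cite{Csanky}, as are polynomially many bits of the roots of a real-rooted polynomial \cite{BFKT}.
So for rational $G$ the residual $r(G)$ can be computed in NC within a factor $2$. By
Theorem~\ref{thm-upper}, this gives $d(G)$ within a factor $O(n^{1/8})$.

\begin{thm}\label{thm-hard}
For every fixed $\gamma\in(0,1/8)$, the following problem is P-hard under NC reductions: given a
rational $G\in\cS^n$, output a number between $d(G)$ and $n^{1/8-\gamma}d(G)$.
\end{thm}

We use a theorem of Goldwasser, Kalai and Rothblum \cite{GKR}: \emph{every language in {\rm P} has a
public-coin interactive proof, with perfect completeness and soundness error at most $1/2$, whose
verifier runs in polynomial time and logarithmic space.} As usual, the verifier has one-way access to
the messages and the coins. The first step below is the standard encoding of such a game as a linear
program; compare \cite{Condon}.

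\begin{proof}
{\bf A linear system with a gap.} Fix a language in P and an input. The configurations of the verifier,
equipped with a clock, form an acyclic graph of polynomial size that can be built in logarithmic
space. Merge the halting configurations into two vertices, ${\rm acc}$ and ${\rm rej}$. Every other
vertex $u$, including the initial vertex $u_0$, has a time $t(u)\in\{0,\dots,T-1\}$. It has two
actions if the prover supplies a bit there, and one otherwise. An action $\alpha$ leads to a later
vertex $u'$ with probability $p(\alpha,u')\in\{0,\frac12,1\}$. Let ${\rm val}(u)$ be the largest
acceptance probability from $u$. Then ${\rm val}(u_0)=1$ on yes-inputs and
${\rm val}(u_0)\le\frac12$ on no-inputs.

Consider the system $Bx=0$ in the $s$ variables $x_\alpha,x_{\rm in},x_{\rm out}$ given by
\begin{align*}
\sum_{\alpha\ {\rm at}\ u}x_\alpha-\sum_\alpha p(\alpha,u)x_\alpha-1_{\{u=u_0\}}x_{\rm in}&=0
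\qquad(u\ne{\rm acc},{\rm rej}),\\
\tfrac23x_{\rm in}+x_{\rm out}-\sum_\alpha p(\alpha,{\rm acc})x_\alpha&=0 .
\end{align*}
The matrix $B$ has full row rank, since one action per vertex together with $x_{\rm out}$ gives a unit
triangular submatrix. On a yes-input there is a nonzero solution $x\ge0$: take $x_{\rm in}=1$,
$x_{\rm out}=\frac13$, and let $x_\alpha$ be the probability that $\alpha$ is used under optimal play.

On a no-input, multiply the equation of $u$ by $12T\,{\rm val}(u)+T-t(u)$, multiply the last equation
by $12T$, and add. This gives a vector $w$ in the range of $B^T$. If $\alpha$ is an action at $u$, then
${\rm val}(u)\ge\sum_{u'}p(\alpha,u'){\rm val}(u')$ and time increases, so $1\le w_\alpha\le13T$.
Moreover $T\le w_{\rm in}\le8T$ and $w_{\rm out}=12T$. Thus all entries of $w$ lie in $[1,\omega]$ with
$\omega=13T$.

{\bf Amplifying the gap.} Let $q$ be the least prime above $(2s\omega)^{\lceil1/\gamma\rceil}$. Lift the
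problem in which $P_0=I-B^T(BB^T)^{-1}B$, $\Omega_0$ contains all positions, and $C=I/s$. Then
$\norm H\le1$. On a yes-input, Proposition~\ref{prop-lift}(i) with $W=xx^T$ gives $\nu\ge1/(\sqrt2\,s)$.
On a no-input, $P_0w=0$, and part (ii) with $V=ww^T/s$ gives $\nu\le\omega^2/\sqrt q$.

Let $n=2q^4s$, and let $G=G_L$ as in \eqref{eq-GL} with $L=10n^2$. This is a rational matrix of
polynomial size, computable in NC. Proposition~\ref{prop-face}(i) gives $|d(G)-\nu|\le1/n$. Therefore
\[
d(G)\ge\frac1{2s}\ \mbox{ on yes-inputs},\qquad d(G)\le\frac{2\omega^2}{\sqrt q}\ \mbox{ on no-inputs}.
\]
The ratio of these bounds is $n^{1/8}/\big(4s\omega^2(2s)^{1/8}\big)$. It exceeds $n^{1/8-\gamma}$
because $n^\gamma\ge q^{4\gamma}\ge(2s\omega)^4$. So the approximation decides the input.
\end{proof}

\begin{rem}
If $\norm{Y-X^*}\le\frac12d(G)$, then $2\norm{Y-G}$ lies between $d(G)$ and $3d(G)$. Hence, unless
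${\rm P}={\rm NC}$, no method can always halve the initial error in polylogarithmically many iterations
that are each computable in NC with a fixed polynomial precision. This applies in particular to
iterations built from eigenvalue computations and linear solves, such as the semismooth Newton variant
in \cite{STY}.
\end{rem}

\section{Conclusions}

The number $n^{1/8}$ measures the cost of treating the DNN cone as two separate cones. It is the order
of the best error bound constant and of the number of ABCD iterations needed to halve the error.
Unless ${\rm P}={\rm NC}$, it is also the best approximation factor for the distance in NC, up to
$n^{o(1)}$. Theorem~\ref{thm-abcd} further shows that the acceleration studied in \cite{STY} gives a
quadratic worst-case gain over BCD on this cone, in the dimension as well as in the accuracy.

Two exponents remain open. For general splitting methods, the number of eigenvalue decompositions
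needed for a small fixed relative accuracy lies between $n^{1/9}$ and $n^{1/8}$. If the error is
measured against $\norm G$ instead of $\norm{G-X^*}$, the number of ABCD iterations needed for a small
fixed accuracy lies between $n^{1/16}$ and $n^{1/8}$.

\end{document}
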